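\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ba}{\mathbf a}

\begin{document}
\title{Limits of Static Boundary Feedback Control Laws for the BBM-Burgers' Equation: Least Gain and Stability Threshold at a Standing Shock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kundu and Pani stabilized constant steady states of the Benjamin-Bona-Mahony-Burgers' (BBM-B) equation globally, by a cubic Neumann feedback acting separately at each end of an interval. This article examines how far that result extends to other steady states. A law of the same form globally stabilizes every steady state that is not a standing shock. For a shock at a fixed distance $d$ from the boundary, with fixed dispersion $\mu>0$ and large Reynolds number $R$, no nondegenerate static $C^1$ law acting separately at the two ends gives even local stability. If each control may use both boundary values, local stabilization is possible, but the least gain is $\exp((d+o(1))R)$ as $R\to\infty$. Finally, for the centered shock in the limit $\mu\to0$ with $R\mu$ fixed, we find the exact value $R\mu\approx2.406$ at which local stabilization by separate laws is lost.
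\end{abstract}

\section{Introduction}
Consider the BBM-B equation
\begin{equation}\label{eq}
u_t-\mu u_{xxt}-\nu u_{xx}+u_x+uu_x=0,\qquad 0<x<1,\quad t>0,
\end{equation}
with $\mu,\nu>0$ and with $u_x(0,t)$, $u_x(1,t)$ as controls. We ask which steady states can be stabilized when the controls are functions of the current values $u(0,t)$ and $u(1,t)$, and how large the gain must be.

Building on Krstic's law for Burgers' equation \cite{K}, Kundu and Pani \cite{KP} proved global exponential stabilization of constant states of \eqref{eq}. Non-constant states have been studied for $\mu=0$. Kreiss and Kreiss \cite{KK} analyzed the very slow convergence to a standing shock under Dirichlet conditions. Smyshlyaev, Meurer and Krstic \cite{SMK} proved that the linearization at a symmetric shock is exponentially stable under high-gain Robin feedback. Full-state laws for this shock were designed in \cite{KMV}. For $\mu>0$ on the whole line, Li and Stanislavova \cite{LS} recently proved stability of fronts under large perturbations, subject to spectral hypotheses which they check numerically. We know of no published lower bound for boundary feedback at a shock of \eqref{eq}.

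Let $u^\infty$ be a smooth time-independent solution of \eqref{eq} on $[0,1]$, and put $U=1+u^\infty$. Then $\nu U''=UU'$. Hence either $U'\ge0$ on $[0,1]$, or
\begin{equation}\label{shock}
U(x)=-A\tanh\frac{R(x-x_0)}2,\qquad R=\frac A\nu,
\end{equation}
for some $A>0$ and $x_0\in\mathbb R$. We call \eqref{shock} a \emph{standing shock} if $0<x_0<1$, and then set $d=\min(x_0,1-x_0)$. With the terminology fixed below, the results are as follows.
\begin{itemize}
\item A cubic law of the form used in \cite{KP} globally stabilizes every steady state that is not a standing shock (Theorem \ref{thm:global}).
\item For fixed $\mu$ and $x_0$ and large $R$, the standing shock is unstable under every admissible decentralized law, whatever its gain (Theorem \ref{thm:dec}).
\item For fixed $\mu$ and $x_0$, the least gain of an admissible static law that makes the shock stable is $\exp((d+o(1))R)$ as $R\to\infty$ (Theorem \ref{thm:gain}). This is the main result. For $\mu=0$, gain $R$ already stabilizes the linearization.
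\item For $x_0=1/2$ and $\mu\to0$ with $R\mu$ fixed, the threshold for local decentralized stabilization is an explicit constant $R\mu=\theta_*\approx2.406$ (Theorem \ref{thm:threshold}).
\end{itemize}
Informally, long waves travel towards the shock and short waves travel away from it. The shock and the boundary convert each kind into the other, with a net amplification. Instability through such a loop of reflected waves is an idea of Kulikovskii \cite{Ku}.

We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $L^2(0,1)$, and $\gamma w=(w(0),w(1))$. The deviation $w=u-u^\infty$ satisfies
\begin{equation}\label{weq}
w_t-\mu w_{xxt}-\nu w_{xx}+(Uw)_x+ww_x=0.
\end{equation}
A \emph{static law} is a boundary condition
\begin{equation}\label{law}
\big(w_x(0,t),\,-w_x(1,t)\big)=\mathcal K(\gamma w(t)),\qquad \mathcal K\in C^1(\mathbb R^2;\mathbb R^2),\quad \mathcal K(0)=0.
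\end{equation}
Put $K=\mathcal K'(0)=(k_{ij})_{i,j=0,1}$. The \emph{gain} is $|K|=\max|k_{ij}|$. The law is \emph{decentralized} if $\mathcal K(z_0,z_1)=(K_0(z_0),K_1(z_1))$, as in \cite{K,KP,SMK}.

Define $\mathcal B:H^1\to(H^1)^*$ by
\[
\langle\mathcal B(w),\chi\rangle=(w,\chi)+\mu(w_x,\chi_x)+\mu\,\mathcal K(\gamma w)\cdot\gamma\chi .
\]
The weak formulation of \cite{KP}, written for \eqref{weq}--\eqref{law}, is
\begin{equation}\label{weak}
\frac{d}{dt}\mathcal B(w)+\frac\nu\mu\mathcal B(w)=\frac\nu\mu w-(Uw)_x-ww_x .
\end{equation}
The law is \emph{admissible} (nondegenerate) if $\mathcal B'(0)$ is invertible, so that \eqref{weak} determines $w_t$ near $w=0$. By the Fredholm alternative, this is equivalent to injectivity of $\mathcal B'(0)$. It holds, for example, if $K$ is diagonal with nonnegative entries. Stability always means Lyapunov stability of $w=0$ in $H^1$.

\begin{lemma}\label{lem:lin}
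For an admissible law, consider the eigenvalue problem
\begin{equation}\label{eig}
\lambda w-(\nu+\mu\lambda)w''+(Uw)'=0,\qquad (w'(0),-w'(1))=K\gamma w .
\end{equation}
If there is an eigenvalue with $\re\lambda>0$, the steady state is unstable. If there is none with $\re\lambda\ge0$, it is locally exponentially stable.
\end{lemma}
\begin{proof}
In the local variable $m=\mathcal B(w)$, equation \eqref{weak} is an ordinary differential equation $m'=F(m)$ in $(H^1)^*$ with $F\in C^1$. The embedding $L^2\subset(H^1)^*$ is compact, so $F'(0)+\nu/\mu$ is compact. Apart from $-\nu/\mu$, the spectrum of $F'(0)$ therefore consists of the eigenvalues of \eqref{eig}, and these can accumulate only at $-\nu/\mu$.

We now use the principle of linearized stability \cite[Theorems 5.1.1 and 5.1.3]{H}. An equilibrium of a $C^1$ vector field on a Banach space is locally exponentially stable if the spectrum of the linearization lies in $\re\lambda<0$. It is unstable if the part of the spectrum in $\re\lambda>0$ is finite and nonempty.
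\end{proof}

Section 2 treats steady states without a shock. Section 3 contains the lower bounds, and Section 4 computes the threshold for small dispersion.

\section{Stabilization of steady states without a shock}
Let $M=\max|U|$ if $U'\ge0$, and $M=A$ in case \eqref{shock}. For $c_0,c_1>0$, take
\begin{equation}\label{cubic}
K_i(z)=\frac1\nu\Big((c_i+3M)z+\frac2{9c_i}z^3\Big),\qquad i=0,1.
\end{equation}
This is the law of \cite{KP}, with $3M$ in place of the constant value of $U$. We follow their energy argument, with one additional inequality.

\begin{lemma}\label{lem:hardy}
If $u^\infty$ is not a standing shock, then for all $w\in H^1$,
\[
-\frac12\int_0^1U'w^2\,dx\le\frac{5M}2|\gamma w|^2+\frac{7\nu}8\norm{w_x}^2 .
\]
\end{lemma}
\begin{proof}
Only case \eqref{shock} needs proof, and by reflection we may assume $x_0\le0$. Then $w(x)^2\le5w(0)^2+\frac54(x-x_0)\norm{w_x}^2$. Now use
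\[
\int_{x_0}^\infty|U'|\,dx=A,\qquad\int_{x_0}^\infty(x-x_0)|U'|\,dx=2\nu\log2,\qquad\frac54\log2<\frac78.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:global}
Suppose that $u^\infty$ is not a standing shock, and use the law \eqref{cubic}. For each $w_0\in H^1$, problem \eqref{weak} has a unique solution $w\in C^1([0,\infty);H^1)$ with $w(0)=w_0$. There is $\alpha>0$, independent of $w_0$, such that $V(w(t))\le e^{-2\alpha t}V(w_0)$, where
\[
V(w)=\frac12\norm w^2+\frac\mu2\norm{w_x}^2+\frac\mu\nu\sum_{i=0}^1\Big(\frac{c_i+3M}2w(i)^2+\frac{w(i)^4}{6c_i}\Big).
\]
\end{theorem}
\begin{proof}
Since $K_i'>0$, the operators $\mathcal B'(w)$ are uniformly coercive. Thus \eqref{weak} is a smooth ordinary differential equation in $H^1$ whose vector field is bounded on bounded sets. Testing with $w$ gives
\[
\frac{dV}{dt}+\nu\norm{w_x}^2+\frac12\int_0^1U'w^2dx+\Big[\frac{Uw^2}2+\frac{w^3}3\Big]_0^1+\nu\sum_{i=0}^1K_i(w(i))w(i)=0.
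\]
By Lemma \ref{lem:hardy}, $|U|\le M$ and $\frac13|z|^3\le\frac{c_i}2z^2+\frac1{18c_i}z^4$, we obtain
\[
\frac{dV}{dt}+\frac\nu8\norm{w_x}^2+\sum_{i=0}^1\Big(\frac{c_i}2w(i)^2+\frac{w(i)^4}{6c_i}\Big)\le0.
\]
As $\norm w^2\le2w(0)^2+\norm{w_x}^2$, this yields $V'\le-2\alpha V$. In particular the solution stays bounded, so it is global.
\end{proof}

\section{Lower bounds at a standing shock}
From now on $U$ is a standing shock. Put $L_0=x_0$, $L_1=1-x_0$, $y=x-x_0$ and
\[
T(y)=\tanh\frac{Ry}2,\qquad g(y)=1-T(y),\qquad\text{so that}\quad0<g(y)\le2e^{-Ry}.
\]
We replace $\lambda$ by the parameter $s$, where
\begin{equation}\label{sq}
s=\frac A{\nu+\mu\lambda},\qquad\lambda=\frac A\mu\Big(\frac1s-\frac1R\Big),\qquad q:=\frac\lambda{\nu+\mu\lambda}=\frac{1-s/R}\mu .
\end{equation}
The half-plane $\re\lambda>0$ corresponds to the open disc with diameter $[0,R]$,
\[
\Delta=\{s:\ \re s>|s|^2/R\},
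\]
and $\re\lambda\ge0$ corresponds to $\overline\Delta\setminus\{0\}$. On $\overline\Delta$ we have $|q|\le1/\mu$. The differential equation in \eqref{eig} becomes
\begin{equation}\label{sys}
w'=p-sTw,\qquad p'=qw.
\end{equation}
Let $\varphi$ and $\psi$ be the $w$-components of the solutions with $(w,p)=(1,0)$ and $(0,1)$ at $y=0$. They are entire in $s$, and respectively even and odd in $y$. Their Wronskian is
\[
W(y)=\varphi\psi'-\psi\varphi'=\cosh(Ry/2)^{-2s/R}.
\]

Let $\sigma$ and $-r$ be the roots of $z^2+sz=q$, labelled so that $|\sigma|\le|r|$, and put $\kappa=r+\sigma$. Then $r=s+\sigma$, $r\sigma=q$ and $\kappa^2=s^2+4q$. The variables $\xi=p+\sigma w$ and $\zeta=p-rw$ satisfy
\begin{equation}\label{waves}
\xi'=\sigma\xi+\sigma sgw,\qquad\zeta'=-r\zeta-rsgw,\qquad\kappa w=\xi-\zeta,\qquad w'=\zeta+(\sigma+sg)w.
\end{equation}

For $i,j\in\{0,1\}$, put
\[
N_{ij}=\varphi^{(i)}(L_0)\psi^{(j)}(L_1)+\psi^{(i)}(L_0)\varphi^{(j)}(L_1).
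\]
For $\ba=(a_{00},a_{01},a_{10},a_{11},a_0,a_1)\in\mathbb R^6$, define
\[
D_R[\ba](s)=\sum_{i,j}a_{ij}N_{ij}+a_0W(L_0)+a_1W(L_1),
\]
\[
Q_\ba(z_0,z_1)=\sum_{i,j}a_{ij}z_0^iz_1^j,\qquad P_\ba(z)=Q_\ba(z,z).
\]
We write $|P_\ba|$ for the largest modulus of a coefficient of $P_\ba$.

\begin{lemma}\label{lem:det}
Let $\ba(K)=(\det K,k_{00},k_{11},1,k_{10},k_{01})$. A number $\lambda\ne-\nu/\mu$ is an eigenvalue of \eqref{eig} if and only if $D_R[\ba(K)](s)=0$. The law is admissible if and only if $D_R[\ba(K)](0)\ne0$.
\end{lemma}
\begin{proof}
Write $\varphi_i=\varphi(L_i)$, and similarly for $\psi$ and the derivatives. By parity, the boundary conditions for a combination of $\varphi$ and $\psi$ have the matrix
\[
\begin{pmatrix}
\varphi_0'+k_{00}\varphi_0+k_{01}\varphi_1&-\psi_0'-k_{00}\psi_0+k_{01}\psi_1\\
\varphi_1'+k_{11}\varphi_1+k_{10}\varphi_0&\psi_1'+k_{11}\psi_1-k_{10}\psi_0
\end{pmatrix}.
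\]
Its determinant is $D_R[\ba(K)]$. At $s=0$, system \eqref{sys} reads $w=\mu w''$, and the solutions satisfying the boundary conditions form the kernel of $\mathcal B'(0)$.
\end{proof}

If $x_0=1/2$, then $N_{01}=N_{10}$ and $W(L_0)=W(L_1)$. In this case let $\mathcal X=\{\ba:a_{01}=a_{10},\ a_0=a_1\}$. Otherwise let $\mathcal X=\mathbb R^6$. Orthogonal projection of $\ba$ onto $\mathcal X$ changes neither $D_R[\ba]$ nor $P_\ba$.

In the rest of this section $\mu$ and $x_0$ are fixed, and the constants $c,C>0$ may depend on them.

\subsection{Decentralized laws}
The zeros in part (b) below form a chain of advanced type, in the terminology of Bellman and Cooke \cite[Chapter 12]{BC}. We give a direct proof.

\begin{lemma}\label{lem:limit}
As $R\to\infty$, $D_R[\ba](s)$ converges to an entire function $D_\infty[\ba](s)$, uniformly for bounded $\ba$ and $s$. Moreover:
\begin{itemize}
\item[(a)] If $\ba\in\mathcal X\setminus\{0\}$, then $D_\infty[\ba]\not\equiv0$.
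\item[(b)] If $P_\ba\not\equiv0$, then $D_\infty[\ba]$ has infinitely many isolated zeros in $\re s>0$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $q\to1/\mu$, and $T\to1$ both in $L^1(0,1)$ and at $L_0,L_1$. Convergence follows from Gronwall's inequality in \eqref{sys}.

In the limit, $\sigma,r,\kappa$ are meromorphic at $s=\infty$, with $\sigma\sim1/(\mu s)$ and $\kappa=s+O(1/s)$. Solving \eqref{waves} with $g=0$ gives
\[
\kappa\varphi=\sigma e^{\sigma y}+re^{-ry},\qquad\kappa\psi=e^{\sigma y}-e^{-ry}\qquad(y>0).
\]
Hence, for large $|s|$,
\begin{equation}\label{Dinf}
\kappa^2D_\infty[\ba]=F_0+F_1e^{-L_0s}+F_2e^{-L_1s}+F_3e^{-s},
\end{equation}
where the coefficients
\begin{align*}
F_0&=2\sigma P_\ba(\sigma)e^\sigma,&F_1&=sQ_\ba(-r,\sigma)e^{\sigma(L_1-L_0)}+a_0\kappa^2,\\
F_3&=-2rP_\ba(-r)e^{-\sigma},&F_2&=sQ_\ba(\sigma,-r)e^{\sigma(L_0-L_1)}+a_1\kappa^2
\end{align*}
are meromorphic at infinity.

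(b) Combine the middle terms of \eqref{Dinf} if $L_0=L_1$, and drop terms that vanish identically. Division by $F_0$ gives
\[
\frac{\kappa^2D_\infty[\ba]}{F_0}=1+\sum_jb_js^{n_j}\big(1+O(1/s)\big)e^{-\omega_js},
\]
with $b_j\ne0$, $n_j\in\mathbb Z$ and distinct $\omega_j>0$. The function $F_0$ vanishes at infinity and $F_3$ has a pole there. So the term with $\omega_j=1$ has $n_j\ge2$, and $\Lambda=\max_jn_j/\omega_j$ is positive.

Put $s=it+\Lambda\log t+z$, and let $t\to\infty$ along a sequence on which every $e^{-i\omega_jt}$ converges. The quotient converges, locally uniformly in $z$, to
\[
f(z)=1+\sum_{j:\,n_j=\Lambda\omega_j}b_j'e^{-\omega_jz},\qquad|b_j'|=|b_j|.
\]
This function is nonconstant and tends to $1$ as $z\to+\infty$. It is therefore not the exponential of a linear function, and Hadamard's theorem shows that it has a zero. Hurwitz's theorem gives isolated zeros of $D_\infty[\ba]$ with $\re s\to+\infty$.

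(a) By (b), we may assume $P_\ba\equiv0$, so that $Q_\ba=a_{10}(z_0-z_1)$. If $x_0=1/2$, then $a_{10}=0$ and $D_\infty[\ba]=2a_0e^{-s/2}$ with $a_0\ne0$. If $x_0\ne1/2$ and $D_\infty[\ba]\equiv0$, letting $s\to+\infty$ in \eqref{Dinf} gives $F_1\equiv F_2\equiv0$. But
\[
\frac{F_1}{\kappa s}=a_0-a_{10}-\frac{a_{10}(L_1-L_0)}{\mu s}+O(s^{-2}).
\]
Thus $a_{10}=a_0=0$. Then $F_2\equiv0$ gives $a_1=0$, so $\ba=0$.
\end{proof}

\begin{theorem}\label{thm:dec}
Fix $\mu>0$, $x_0\in(0,1)$ and an integer $N\ge1$. There are $R_0,c>0$ such that, for $R\ge R_0$ and every real diagonal $K$, problem \eqref{eig} has at least $N$ eigenvalues with $\re\lambda\ge cA$. In particular, the shock is then unstable under every admissible decentralized law.
\end{theorem}
\begin{proof}
Otherwise there are $R_n\to\infty$ and diagonal matrices $K_n$ with fewer than $N$ eigenvalues satisfying $\re\lambda/A\ge1/n$. For diagonal $K$ we have $a_0=a_1=0$ and
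\[
Q_{\ba(K)}=(z_0+k_{00})(z_1+k_{11}).
\]
Divide each factor by $(1+k_{ii}^2)^{1/2}$ and pass to a subsequence. The normalized vectors converge to some $\ba$ for which $P_\ba$ is a product of two nonzero polynomials.

By Lemma \ref{lem:limit} and Hurwitz's theorem, $D_{R_n}[\ba(K_n)]$ has zeros converging to $N$ distinct points of $\re s>0$. By \eqref{sq}, the corresponding values of $\re\lambda/A$ have positive limits, a contradiction. Instability follows from Lemma \ref{lem:lin}.
\end{proof}

\subsection{Gain estimates}
Lemma \ref{lem:limit} shows that a sequence of stabilizing laws must approach $P_\ba\equiv0$ after normalization. To find how close it must come, we need estimates on the whole disc.

\begin{lemma}\label{lem:est}
Let $R\ge1$ and $|\ba|\le1$. For $s\in\overline\Delta$,
\begin{gather}
|N_{ij}|\le C|1+s|^{i+j},\qquad e^{-L_i\re s}\le|W(L_i)|\le4e^{-L_i\re s},\label{e1}\\
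\big|D_R[\ba]-P_\ba(\sigma)N_{00}\big|\le C|1+s|^4e^{-d\re s}.\label{e2}
\end{gather}
For each $\eta>0$ there is $c_\eta>0$ such that every interval $[t,t+1]\subset[1,(1-\eta)R]$ contains a point $s$ with
\begin{equation}\label{e3}
|P_\ba(\sigma)N_{00}|\ge c_\eta|P_\ba|\,t^{-7}.
\end{equation}
\end{lemma}
\begin{proof}
Let $w$ be $\varphi$ or $\psi$, and let $0\le y\le1$. Since $T\re s\ge0$, system \eqref{sys} gives
\[
(|w|^2+|p|^2)'\le(1+1/\mu)(|w|^2+|p|^2).
\]
Hence $|w|\le C$ and $|w'|\le C|1+s|$. Together with $\frac12e^{Ry/2}\le\cosh(Ry/2)\le e^{Ry/2}$, this proves \eqref{e1}.

Next, $|\sigma|\le\mu^{-1/2}$ and $\re s\le R$, so $|e^{ry}|g(y)\le C$. Integration of the equation for $\zeta$ in \eqref{waves} gives $|e^{ry}\zeta(y)|\le C|1+s|^2$. By the last identity in \eqref{waves},
\[
|w'(y)-\sigma w(y)|\le C|1+s|^2e^{-y\re s}.
\]
Thus $|N_{ij}-\sigma^{i+j}N_{00}|\le C|1+s|^4e^{-d\re s}$, and \eqref{e2} follows.

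Now let $s\in[1,(1-\eta)R]$, so that $q\ge\eta/\mu$. The off-diagonal coefficients of \eqref{sys} are positive. Hence $w,p\ge0$ for $y\ge0$, $p$ is nondecreasing, and $w'\ge p-sw$. For $\psi$ we have $p\ge1$, so $\psi(y)\ge c/s$ for $y\ge d$. For $\varphi$ we obtain in turn
\[
\varphi(y)\ge e^{-sy},\qquad p(y)\ge cq/s\quad(y\ge d/2),\qquad\varphi(y)\ge cq/s^2\quad(y\ge d).
\]
Therefore $N_{00}\ge c_\eta s^{-3}$.

Finally, $\sigma=q/(s+\sigma)\ge c_\eta/s$ and $(s+2\sigma)\,d\sigma/ds=-\sigma-1/(\mu R)$. So $\sigma$ maps $[t,t+1]$ onto a subinterval of $[0,\mu^{-1/2}]$ of length at least $c_\eta t^{-2}$. Since $\deg P_\ba\le2$, Lagrange interpolation at the ends and midpoint of this subinterval gives a point with $|P_\ba(\sigma)|\ge c_\eta|P_\ba|t^{-4}$. This proves \eqref{e3}.
\end{proof}

Let $\mathcal G(R)$ be the infimum of $|K|$ over all admissible static laws under which the shock is stable. It depends on $A$ and $\nu$ only through $R$, because the change of variables $(w,t)\mapsto(w/\nu,\nu t)$ preserves $K$.

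\begin{theorem}\label{thm:gain}
For fixed $\mu>0$ and $x_0\in(0,1)$,
\[
\lim_{R\to\infty}\frac{\log\mathcal G(R)}R=d.
\]
For $R\ge1$, an admissible linear law with gain at most $CR^2e^{dR}$ makes the shock locally exponentially stable.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Suppose that $L_0=d$; the other case is symmetric. Take
\[
w_x(0,t)=0,\qquad w_x(1,t)=-k\,w(0,t).
\]
The characteristic function is $N_{11}+kW(L_0)$. By \eqref{e1}, it has no zero in $\overline\Delta$ when $k=CR^2e^{dR}$ with $C$ large enough. Now apply Lemmas \ref{lem:det} and \ref{lem:lin}.

\emph{Lower bound.} Suppose that $0<d'<d$, $R_n\to\infty$, and that laws with $|K_n|\le e^{d'R_n}$ make the shock stable. Project $\ba(K_n)$ onto $\mathcal X$ and normalize it to a unit vector $\ba_n$. By Lemmas \ref{lem:lin} and \ref{lem:det}, the function $D_n=D_{R_n}[\ba_n]$ has no zero in the corresponding disc $\Delta_n$.

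Since $P_{\ba(K)}(z)=z^2+(\operatorname{tr}K)z+\det K$, we have $|\ba(K)|\le C(1+|K|)|P_{\ba(K)}|$. Therefore
\[
\rho_n:=-\log|P_{\ba_n}|\le d'R_n+C.
\]
Pass to a subsequence with $\ba_n\to\ba\in\mathcal X$, $|\ba|=1$. Lemma \ref{lem:limit}(b) and Hurwitz's theorem force $P_\ba\equiv0$, so $\rho_n\to\infty$. By Lemma \ref{lem:limit}(a), there is a real $s_0>0$ with $|D_n(s_0)|\ge c$ for large $n$.

By \eqref{e1} and \eqref{e2}, $|D_n(s)|\le C_1|1+s|^4\max(e^{-\rho_n},e^{-d\re s})$ on $\Delta_n$. Since $D_n$ has no zeros there, the function
\[
h_n(s)=\log\frac{C_1|1+s|^4}{|D_n(s)|}
\]
is harmonic in $\Delta_n$. For large $n$ it satisfies
\begin{equation}\label{hlow}
h_n(s)\ge\min(\rho_n,\,d\re s)>0,\qquad h_n(s_0)\le C.
\end{equation}
The map $s\mapsto s/(R_n-s)$ takes $\Delta_n$ onto the right half-plane. Harnack's inequality in that half-plane gives
\begin{equation}\label{hup}
h_n(s)\le h_n(s_0)\frac{s(R_n-s_0)}{s_0(R_n-s)}\le C_2s\qquad\text{for }s_0\le s\le R_n/2.
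\end{equation}

Choose $1/d<z_*<b<1/d'$, and let $\Omega$ be the open disc with diameter $[0,b]$. For large $n$ we have $b\rho_n\le R_n$, so
\[
H_n(z)=h_n(\rho_nz)/\rho_n
\]
is positive and harmonic in $\Omega$. Apply \eqref{e3} with $t=z_*\rho_n$ and a fixed $\eta<1-z_*/b$. Using \eqref{e2} and $dz_*>1$, we find $s_n\in[t,t+1]$ with
\[
|D_n(s_n)|\ge c\rho_n^{-7}e^{-\rho_n}-C\rho_n^4e^{-dz_*\rho_n}\ge\tfrac c2\rho_n^{-7}e^{-\rho_n}
\]
for large $n$. Hence $\limsup H_n(s_n/\rho_n)\le1$, while $s_n/\rho_n\to z_*$.

By Harnack's principle, a subsequence of $H_n$ converges locally uniformly to a harmonic function $H$ in $\Omega$ with $H(z_*)\le1$. By \eqref{hlow}, $H\ge1$ near $z_*$. The minimum principle gives $H\equiv1$. On the other hand, \eqref{hup} gives $H(z)\le C_2z$ for $0<z\le b/2$. This is a contradiction for small $z$.
\end{proof}

\begin{remark}
For $\mu=0$, take $K=RI$. The positive function $\cosh^{-2}(Ry/2)$ solves the differential equation in \eqref{eig} with $\lambda=0$, and satisfies $\partial_nw+Rw>0$ at both ends. So the largest eigenvalue of this Sturm-Liouville problem is negative. The exponential cost in Theorem \ref{thm:gain} is thus caused by dispersion.
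\end{remark}

\begin{remark}
The restriction to static laws matters. Let $v_i=w_x(i,t)$ obey
\[
\mu v_0'+\nu v_0=U(0)w(0,t),\qquad\mu v_1'+\nu v_1=U(1)w(1,t)-\int_0^1w\,dx.
\]
For an eigenfunction of the linearization, $\Phi(x)=\int_0^xw$ satisfies $\lambda\Phi=(\nu+\mu\lambda)\Phi''-U\Phi'$ and $(\lambda+1)\Phi(1)=0$. If $\re\lambda\ge0$, testing with $\overline\Phi$ and using $U'<0$ gives $\Phi=0$. So this dynamic nonlocal law has no eigenvalue in $\re\lambda\ge0$.
\end{remark}

\section{The threshold for small dispersion}
In this section $x_0=1/2$, the number $\theta=R\mu=A\mu/\nu$ is fixed, and $\mu\to0$. Constants no longer depend on $\mu$. Define
\begin{equation}\label{theta}
\Theta(\tau)=\frac{(\tau+1)(\tau+\tau^{-1})}{2(\tau-1)\log\tau},\qquad\theta_*=\min_{\tau>1}\Theta(\tau).
\end{equation}
Numerically $\theta_*\approx2.406$, attained near $\tau=5.7$. The proofs use only \eqref{theta}. Since $q=1/\mu-s/\theta$, we have
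\begin{equation}\label{kap}
\kappa^2=\Big(s-\frac2\theta\Big)^2+\frac4\mu-\frac4{\theta^2},\qquad\re\kappa\,\im\kappa=\Big(\re s-\frac2\theta\Big)\im s.
\end{equation}

\begin{lemma}\label{lem:sign}
If $s\in\overline\Delta\setminus\{0\}$, then $\re\sigma\ge0$ and $\re\kappa\ge\re s\ge\mu|s|^2/\theta$.
\end{lemma}
\begin{proof}
By conjugation, assume $\im\lambda\ge0$. The principal root $S=\sqrt{A^2+4\lambda(\nu+\mu\lambda)}$ has argument in $[0,\pi/2)$. The roots of $z^2+sz=q$ are $(-A\pm S)/(2\nu+2\mu\lambda)$, and the smaller one is $\sigma=2\lambda/(A+S)$. Both $\lambda$ and $A+S$ lie in the closed first quadrant, so $\re\sigma\ge0$. The rest follows from $\kappa=s+2\sigma$ and the definition of $\Delta$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $s\in\mathbb C$ be such that $\kappa\sigma\ne0$, $|\re\kappa|\le R/2$ and $\varepsilon:=|rs|/(R|\kappa|)\le1$. For $w=\varphi$ or $w=\psi$, and all $y\ge0$,
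\[
\xi(y)=\xi(0)e^{\sigma y}(1+O(\varepsilon)),\qquad\zeta(y)=\zeta(0)e^{-ry}(1+O(\varepsilon)),
\]
with absolute constants. Here $(\xi(0),\zeta(0))$ is $(\sigma,-r)$ for $\varphi$ and $(1,1)$ for $\psi$.
\end{lemma}
\begin{proof}
By \eqref{waves}, the functions $f_1=e^{-\sigma y}\xi/\xi(0)$ and $f_2=e^{ry}\zeta/\zeta(0)$ satisfy
\[
f_1'=\frac{\sigma sg}\kappa\Big(f_1-\frac{\zeta(0)}{\xi(0)}e^{-\kappa y}f_2\Big),\qquad
f_2'=\frac{rsg}\kappa\Big(f_2-\frac{\xi(0)}{\zeta(0)}e^{\kappa y}f_1\Big).
\]
Since $|\sigma|\le|r|$, all four coefficients are bounded by $2\varepsilon Re^{-Ry/2}$ in both cases. Gronwall's inequality gives the claim.
\end{proof}

\begin{lemma}\label{lem:above}
If $\theta>\theta_*$ and $\mu$ is small enough, then $D_R[\ba(K)]$ has a zero in $\Delta$ for every real diagonal $K$.
\end{lemma}
\begin{proof}
Take any sequence $\mu\to0$ and any diagonal matrices $K$ along it. It suffices to find zeros in $\Delta$ along a subsequence.

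Choose $\tau>1$ with $\Theta(\tau)<\theta$. Put $\omega=\tau^{1/2}+\tau^{-1/2}$ and $s=i\omega/\sqrt\mu+z$. Locally uniformly in $z$, \eqref{kap} gives
\[
\kappa=i\sqrt{\frac{\omega^2-4}\mu}+\frac{\tau+1}{\tau-1}\Big(z-\frac2\theta\Big)+o(1),\qquad\sqrt\mu\,r\to i\tau^{1/2},\qquad\sqrt\mu\,\sigma\to-i\tau^{-1/2}.
\]
In particular $r/\sigma\to-\tau$, and Lemma \ref{lem:two} applies with $\varepsilon=O(\sqrt\mu)$. Along a subsequence, for some real $\vartheta$,
\[
e^{-\kappa/2}\to X(z)=\exp\Big(i\vartheta-\frac{\tau+1}{2(\tau-1)}\Big(z-\frac2\theta\Big)\Big),
\]
and $\sqrt\mu\,k_{jj}\to\hat k_j\in[-\infty,\infty]$ for $j=0,1$. Put $\tilde k_j=k_{jj}+sg(1/2)$. Since $sg(1/2)\to0$,
\[
\frac{\tilde k_j-r}{\tilde k_j+\sigma}\to\beta_j:=\frac{\hat k_j-i\tau^{1/2}}{\hat k_j-i\tau^{-1/2}},
\]
where $\beta_j=1$ if $\hat k_j$ is infinite. In all cases,
\begin{equation}\label{circle}
(\tau+1)\re\beta_j=\tau+|\beta_j|^2.
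\end{equation}

For diagonal $K$, with all functions evaluated at $y=1/2$,
\[
D_R[\ba(K)]=(\varphi'+k_{00}\varphi)(\psi'+k_{11}\psi)+(\psi'+k_{00}\psi)(\varphi'+k_{11}\varphi).
\]
Also, \eqref{waves} gives $\kappa(w'+k_{jj}w)=(\tilde k_j+\sigma)\xi-(\tilde k_j-r)\zeta$. Divide $D_R[\ba(K)]$ by the nonvanishing analytic factor $2\sigma e^\sigma\kappa^{-2}(\tilde k_0+\sigma)(\tilde k_1+\sigma)$. By Lemma \ref{lem:two}, the quotient converges locally uniformly to
\begin{equation}\label{quad}
1-\frac{\tau+1}2(\beta_0+\beta_1)X+\tau\beta_0\beta_1X^2=(1-z_1\tau X)(1-z_2\tau X),
\end{equation}
where
\[
z_1+z_2=b_1:=\frac{\tau+1}{2\tau}(\beta_0+\beta_1),\qquad z_1z_2=b_2:=\frac{\beta_0\beta_1}\tau.
\]

We now use the Schur-Cohn test. If $|z_1|,|z_2|<1$, then
\[
|b_1-b_2\overline{b_1}|=\big|z_1(1-|z_2|^2)+z_2(1-|z_1|^2)\big|\le(|z_1|+|z_2|)(1-|z_1z_2|)<1-|b_2|^2.
\]
But \eqref{circle} gives
\[
\re(b_1-b_2\overline{b_1})=\frac{(\tau+|\beta_0|^2)(\tau-|\beta_1|^2)+(\tau+|\beta_1|^2)(\tau-|\beta_0|^2)}{2\tau^2}=1-|b_2|^2.
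\]
Hence \eqref{quad} has a root with $0<|X|\le1/\tau$. It is attained at a point $z$ with
\[
\re z\ge\frac2\theta+\frac{2(\tau-1)}{\tau+1}\log\tau=\frac2\theta+\frac{\tau+\tau^{-1}}{\Theta(\tau)}>\frac{\omega^2}\theta=\lim\frac{|s|^2}R .
\]
By Hurwitz's theorem, $D_R[\ba(K)]$ has zeros whose $z$-coordinates converge to this point. These zeros eventually lie in $\Delta$.
\end{proof}

\begin{lemma}\label{lem:below}
If $0<\theta<\theta_*$ and $\mu$ is small enough, then $N_{00}=2\varphi(1/2)\psi(1/2)$ has no zero in $\overline\Delta$.
\end{lemma}
\begin{proof}
At $s=0$ we have $N_{00}=\sqrt\mu\sinh(1/\sqrt\mu)\ne0$. Suppose that there are zeros $s\in\overline\Delta\setminus\{0\}$ along a sequence $\mu\to0$. We pass to subsequences freely, and assume $s/R\to\ell$.

\emph{Case 1: $\ell=0$.} Here $\mu q\to1$ and $|\kappa|\le|s|+2/\sqrt\mu=o(R)$. We first check that $\varepsilon\to0$ in Lemma \ref{lem:two}. If $\mu|s|^2\to\infty$, then $r\sim\kappa\sim s$ and $\varepsilon\sim|s|/R$. Otherwise $\sqrt\mu\,s\to\hat s\in\mathbb C$ and $\varepsilon\le C/|\kappa|$, so we need $|\kappa|\to\infty$. If $\hat s\ne\pm2i$, this follows from $\mu\kappa^2\to\hat s^2+4$. If $\hat s=\pm2i$, it follows from the second identity in \eqref{kap}, because $\liminf\re s\ge4/\theta$ and $|\im s|\to\infty$.

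At a zero of $N_{00}$ we have $\xi(1/2)=\zeta(1/2)$ for $\varphi$ or for $\psi$. In either case Lemma \ref{lem:two} gives
\begin{equation}\label{balance}
\re\kappa\le2\log|r/\sigma|+o(1)=2\log(\mu|r|^2)+o(1).
\end{equation}
Since $\re\kappa\ge\mu|s|^2/\theta$, this excludes $\mu|s|^2\to\infty$. Then $\re\kappa$ and $\re s$ are bounded, so $\sqrt\mu\,s$ and $\sqrt\mu\,\kappa$ have purely imaginary limits. Their moduli are $\omega$ and $\sqrt{\omega^2-4}$, for some $\omega\ge2$.

Write $\omega=\tau^{1/2}+\tau^{-1/2}$ with $\tau\ge1$. Then $\mu|r|^2\to\tau$. Multiply the second identity in \eqref{kap} by $\sqrt\mu$, and use \eqref{balance} and Lemma \ref{lem:sign}. In the limit,
\[
2\sqrt{\omega^2-4}\,\log\tau\ge\frac{\omega(\omega^2-2)}\theta .
\]
Thus $\tau>1$ and $\theta\ge\Theta(\tau)\ge\theta_*$, a contradiction.

\emph{Case 2: $\ell\ne0$.} Now $\re\ell\ge|\ell|^2>0$ and $|\sigma|\le2|q|/|s|\le C$. Put $\tilde w=e^{-\sigma y}w$, $\tilde\xi=e^{-\sigma y}\xi$ and $G=e^{-2\sigma y}W$. From \eqref{sys} and \eqref{waves},
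\begin{equation}\label{volt}
\tilde w(y)=\tilde w(0)G(y)+\int_0^y\frac{G(y)}{G(t)}\tilde\xi(t)\,dt,\qquad\tilde\xi'=\sigma sg\tilde w.
\end{equation}
For $0\le t\le y\le1/2$ we have $|G(y)/G(t)|\le Ce^{-cR(y-t)}$. Also $|s|\int_0^\infty g\le C$. Substituting the first equation of \eqref{volt} into the second gives
\[
\tilde\xi(y)=\tilde\xi(0)+\sigma\tilde w(0)\int_0^ysgG\,dt+O\Big(R^{-1}\sup_{[0,1/2]}|\tilde\xi|\Big).
\]
For $\psi$, this yields $\tilde\xi=1+O(1/R)$. For $\varphi$, it yields $\sup|\tilde\xi|\le C|\sigma|$. Replacing $G$ by $W$ changes the integral by $O(1/R)$, and $sgW=sW+W'$. So for $\varphi$, uniformly on $[1/4,1/2]$,
\[
\tilde\xi(y)=\sigma\Big(W(y)+s\int_0^yW\,dt+O(1/R)\Big)=\sigma\big(J(\ell)+o(1)\big),
\]
where
\[
J(\ell)=2\ell\int_0^\infty(\cosh t)^{-2\ell}dt=\frac{\sqrt\pi\,\Gamma(\ell+1)}{\Gamma(\ell+1/2)}\ne0.
\]

Take $y=1/2$ in \eqref{volt}. The kernel is exponentially small for $t\le1/4$, and equals $e^{-\kappa(1/2-t)}(1+o(1))$ for $t\ge1/4$. Since $\kappa\sim s$, we obtain
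\[
\tilde\psi(1/2)=\frac{1+o(1)}s,\qquad\tilde\varphi(1/2)=G(1/2)+\frac\sigma s\big(J(\ell)+o(1)\big).
\]
So the vanishing factor is $\varphi(1/2)$, and
\[
\sigma=-\frac{sG(1/2)}{J(\ell)+o(1)}.
\]
This number is nonzero and exponentially small in $R$. Hence $R-s=\theta r\sigma\to0$. It follows that $\ell=1$, $J(\ell)=2$, and that the arguments of $s$ and $G(1/2)$ tend to $0$. Thus $\re\sigma<0$ eventually, which contradicts Lemma \ref{lem:sign}.
\end{proof}

\begin{theorem}\label{thm:threshold}
Let $x_0=1/2$, and fix $\theta>0$ with $\theta\ne\theta_*$. There is $\mu_0(\theta)>0$ such that the following holds whenever $0<\mu<\mu_0(\theta)$ and $A\mu/\nu=\theta$.
\begin{itemize}
\item[(a)] If $\theta>\theta_*$, the shock is unstable under every admissible decentralized law.
\item[(b)] If $\theta<\theta_*$, the law \eqref{cubic} makes the shock locally exponentially stable for all sufficiently large $c_0,c_1$.
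\end{itemize}
\end{theorem}
\begin{proof}
Part (a) follows from Lemmas \ref{lem:above}, \ref{lem:det} and \ref{lem:lin}. For (b), fix $\mu,\nu,A$ and let $c_0,c_1\to\infty$. Then $D_R[\ba(K)]/(k_{00}k_{11})\to N_{00}$ uniformly on $\overline\Delta$. By Lemma \ref{lem:below}, $D_R[\ba(K)]$ has no zero in $\overline\Delta$ for large $c_0,c_1$. Lemmas \ref{lem:det} and \ref{lem:lin} give the result.
\end{proof}

\section{Conclusion}
The global stabilization theorem of \cite{KP} extends to every steady state that is not a standing shock. At a sufficiently steep shock it fails even locally, for every admissible decentralized law. Coupling the two ends restores local stability, with least gain $\exp((d+o(1))R)$. By Theorem \ref{thm:threshold}, the failure occurs for arbitrarily small dispersion, provided that $A\mu/\nu$ is held at a value above $\theta_*$. The following questions are not settled here.
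\begin{itemize}
\item Can a coupled static law stabilize a steep shock globally?
\item Can the error $o(R)$ in $\log\mathcal G(R)$ be reduced to $O(\log R)$?
\item What is the threshold for small dispersion when $x_0\ne1/2$?
\end{itemize}

\end{document}
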